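# Sample Size Laws for Risk-Averse Stochastic Optimization with Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately $N$ samples can resolve the reduced gradient of a conditional value-at-risk (CVaR) objective with convex constraints. Let $\beta\ge 1/2$ and $N\ge 1/(1-\beta)$, and let the gradient noise be dominated in distribution by an arbitrary integrable variable $Y$. Up to absolute constants, the minimax error is $\mathrm{CVaR}_{1-h}(Y)/\sqrt{(1-\beta)N}$, where $h=\sqrt{(1-\beta)/N}$. For smooth $\mu$-strongly convex losses, the same quantity divided by $\mu$ is the minimax distance to the solution. Under a variance bound alone, the error is of order $N^{-1/4}$. Hence the variance rule behind the norm test fails in the worst case for every estimator, even if the plus function is smoothed.

We prove a corresponding upper bound for every spectral risk measure with bounded spectrum. It is optimal within a factor $O(\sqrt{\log N})$ once the sample resolves the top of the spectrum. Among spectra that are Lipschitz near the endpoints, the variance rule holds exactly for those in $H^1$. The bound can be estimated a posteriori, which yields an adaptive sampling method without smoothing. For smooth strongly convex losses and suitable parameters, its idealized form converges linearly, and its implementable form converges in mean when the noise has an integrable envelope.

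## 1. Introduction

We study stochastic programs
$$
\min_{x\in C}\ \big\{F(x)=\mathcal R[f(x;\xi)]\big\},\tag{1.1}
$$
where $C\subseteq\mathbb R^n$ is nonempty, closed and convex, and $\mathcal R:L^1\to\mathbb R$ is a coherent risk measure. The law of $\xi$ is available only through i.i.d. samples.

An adaptive sampling method must decide how large a sample set $S$ makes the subsampled reduced gradient $R_S(x)$ close to the true one, $R(x)$. For $\mathcal R=\mathbb E$, the answer is the *variance rule*
$$
\mathbb E\|R_S(x)-R(x)\|\le \sigma/\sqrt N,\qquad N=|S|,\tag{1.2}
$$
where $\sigma^2$ is the variance of $\nabla f(x;\xi)$. Beiser, Keith, Urbainczyk and Wohlmuth [2] base their sample size test on this rule. They also use the test for a smoothed CVaR whose quantile is re-estimated from each sample set, but do not analyze that variant. We ask what should replace (1.2) in risk-averse problems.

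For spectral risk measures, our answer is an explicit functional $\Gamma_N$ of the distribution of the gradient noise. It bounds the sampling error in every dimension and for every $C$. It requires no density for the loss and no bound on its range (Theorem 2.3). Once the sample resolves the top of the spectrum, no estimator improves on it by more than $O(\sqrt{\log N})$, and for CVaR the gap is an absolute constant (Theorem 2.4).

For example, let $p=1-\beta\le1/2$ and $N\ge1/p$, and let the losses be smooth and $\mu$-strongly convex. Corollary 4.1 gives the following minimax rates for $\mathbb E\|\hat x-x^*\|$ when $\mathcal R=\mathrm{CVaR}_\beta$.

| Gradient noise | Minimax error |
|---|---|
| bounded by $\sigma$ | $(\sigma/\mu)\,(pN)^{-1/2}$ |
| $L^r$ norm at most $\sigma$, $r>1$ | $(\sigma/\mu)\,p^{-1}(p/N)^{(r-1)/(2r)}$ |
| variance at most $\sigma^2$ | $(\sigma/\mu)\,p^{-3/4}N^{-1/4}$ |

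Thus, under a variance bound, reaching distance $\tau$ takes order $\tau^{-4}$ samples for CVaR, against $\tau^{-2}$ for the expectation.

### 1.1. Literature review and motivation

The stochastic norm test was developed in [3] and extended to constrained problems in [2, 20]. These analyses concern expectations. Linear convergence results for CVaR, such as [5], assume strong convexity jointly in the decision and an auxiliary quantile variable. That property does not follow from strong convexity of the losses.

The closest statistical results are of three kinds.

- Hong and Liu [7] obtain the rate $N^{-1/2}$ for the CVaR gradient of a fixed, sufficiently regular problem. Le [10] proves convergence of empirical subgradients for spectral risks.
- Levy et al. [11] and Mehta et al. [12] analyze mini-batch gradients of risk measures for Lipschitz losses.
- Bartl and Tangpi [1] and Holland and Haress [6] allow unbounded losses, and bound errors in the value of the risk.

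To our knowledge, the dependence of the optimal gradient or solution error on the noise distribution has not been determined before. Neither has the slow rate for strongly convex CVaR problems with finite variance. Zhang and Lan [21] prove a slow rate for a class of first-order methods when a nonsmooth function is applied to an expectation. That mechanism reappears in Section 5.

Several of our tools are classical. The gradient map is Nesterov's map for minimax problems [15], and a stochastic prox-linear method for CVaR appears in [13]. The grid in Section 2.1 is the one associated with Bernstein polynomials and the Ditzian–Totik modulus [4]. The lower bounds use Le Cam's two-point method [19].

### 1.2. Layout

Section 2 proves the upper and lower bounds and derives a sample size condition for linear convergence. Section 3 turns this condition into a computable test. Section 4 treats CVaR and smoothing, and Section 5 treats non-spectral risk measures.

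## 2. Sample sizes with convex constraints

### 2.1. Preliminaries and notation

Throughout, $N=|S|\ge2$, each $f(\cdot;\xi)$ is differentiable, and $f(x;\cdot)$ and $\nabla f(x;\cdot)$ are integrable. We call the problem *strongly convex* if every $f(\cdot;\xi)$ is $L$-smooth and $\mu$-strongly convex on $\mathbb R^n$. Its solution is then denoted $x^*$.

The symbols $\lesssim$ and $\asymp$ hide absolute constants. We write $Y'\preceq Y$ if $\mathbb P(Y'>t)\le\mathbb P(Y>t)$ for all $t$, and $\mathrm{VaR}_u$ for the $u$-quantile.

A *spectrum* is a bounded nondecreasing function $\varphi:[0,1]\to[0,\infty)$ with integral one. We take it right-continuous, with $\varphi(1)=\varphi(1-)$. Until Section 5,
$$
\mathcal R[X]=\int_0^1\varphi(u)\,\mathrm{VaR}_u(X)\,du .
$$
The choice $\varphi=\mathbf 1_{[\beta,1]}/(1-\beta)$ gives $\mathrm{CVaR}_\beta$. On a sample sorted in increasing order, the risk is
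$$
\mathcal R_S[X]=\sum_{i=1}^Nw_iX_{(i)},\qquad w_i=\int_{(i-1)/N}^{i/N}\varphi .
$$
Let $F_S(x)=\mathcal R_S[f(x;\xi)]$. For a step size $\alpha>0$, define
$$
M_x(y)=\mathcal R\big[f(x;\xi)+\langle\nabla f(x;\xi),y-x\rangle\big],
$$
$$
Q(x)=\operatorname*{arg\,min}_{y\in C}\Big\{M_x(y)+\frac{\|y-x\|^2}{2\alpha}\Big\},\qquad R(x)=\frac{x-Q(x)}\alpha .
$$
The maps $Q_S$ and $R_S$ use $\mathcal R_S$ in place of $\mathcal R$. For $\mathcal R=\mathbb E$, these are the gradient maps and reduced gradients of [2].

The *gradient noise* is $Y_x=\|\nabla f(x;\xi)-a(x)\|$. In this section the deterministic centre $a(x)$ is arbitrary.

We repeatedly use the Hardy–Littlewood inequality
$$
\mathbb E[XX']\le\int_0^1\mathrm{VaR}_u(X)\,\mathrm{VaR}_u(X')\,du,
$$
which is an equality for comonotone variables.

**Lemma 2.1.** *Let $X,Z\in L^1$, and let $X$ have a continuous distribution function $\Psi$. Then $s\mapsto\mathcal R[X+sZ]$ is differentiable at $0$, with derivative $\mathbb E[\varphi(\Psi(X))Z]$.*

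*Proof.* Let $\Psi_s$ be the distribution function of $X_s=X+sZ$. On an enlarged probability space, choose a uniform variable $U_s$ with $\Psi_s(X_s-)\le U_s\le\Psi_s(X_s)$. By Hardy–Littlewood,
$$
s\,\mathbb E[\varphi(U_0)Z]\le\mathcal R[X_s]-\mathcal R[X]\le s\,\mathbb E[\varphi(U_s)Z].
$$
Since $\Psi$ is continuous, $\Psi_s\to\Psi$ uniformly, and so $U_s\to U_0=\Psi(X)$. The function $\varphi$ is bounded and almost everywhere continuous, so dominated convergence applies. ∎

We now define $\Gamma_N$. For integrable $Y\ge0$, put
$$
T_t(Y)=\int_{1-t}^1\mathrm{VaR}_u(Y)\,du,\qquad \overline Y_i=N\int_{(i-1)/N}^{i/N}\mathrm{VaR}_u(Y)\,du .
$$
The map $t\mapsto T_t$ is nondecreasing and concave, and vanishes at $0$. Hence it is subadditive, and
$$
T_s\le\max\{1,s/t\}\,T_t .\tag{2.1}
$$
For a step function $D\ge0$ on $[0,1]$, write
$$
[D,Y]=\int_0^1\mathrm{VaR}_u(D)\,\mathrm{VaR}_u(Y)\,du=\int_0^\infty T_{|\{D>\lambda\}|}(Y)\,d\lambda .
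$$
Let $m=\lfloor\sqrt N\rfloor$ and $u_j=\sin^2(j\pi/2m)$ for $0\le j\le m$. Set $u_j=0$ for $j<0$ and $u_j=1$ for $j>m$. The cells $I_j=(u_{j-1},u_j]$, $1\le j\le m$, satisfy
$$
|I_j|=\sin\frac{\pi}{2m}\,\sin\frac{(2j-1)\pi}{2m},\qquad \frac1N\le|I_j|\le\frac\pi{2m},\qquad |I_j|\le(1+2|i-j|)\,|I_i| .\tag{2.2}
$$
Their lengths match the fluctuations of empirical ranks. Let $d_j=\varphi(u_j)-\varphi(u_{j-1})$ for $j\in\mathbb Z$, and let $D=\sum_{j=1}^m d_j\mathbf 1_{I_j}$. Define
$$
\Gamma_N(Y)=A_N(Y)+[D,Y],\qquad A_N(Y)=\Big(\sum_{i=1}^Nw_i^2\,\overline Y_i^{\,2}\Big)^{1/2}.\tag{2.3}
$$
The first term accounts for ordinary Monte Carlo error. The second accounts for scenarios that receive the wrong weight because their ranks are misjudged. For $\mathcal R=\mathbb E$ we have $D=0$ and $\Gamma_N(Y)\le\|Y\|_{L^2}/\sqrt N$.

The functional $\Gamma_N$ is monotone with respect to $\preceq$. Also $\Gamma_N(Y)\to0$ as $N\to\infty$, because
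$$
A_N(Y)^2\le\varphi(1)^2\,T_{1/N}(Y)\,\mathbb EY,\qquad [D,Y]\le\varphi(1)\max_jT_{|I_j|}(Y).
$$

Finally, split $Y=Y'+Y''$, where $Y'=\min\{Y,\mathrm{VaR}_{1-1/N}(Y)\}$. Then $\overline{(Y'^2)}_i\le\overline Y_{\min\{i+1,N\}}^{\,2}$ and $N\,\mathbb EY''\le\overline Y_N$. Since the $w_i$ are nondecreasing,
$$
\sum_iw_i^2\,\overline{(Y'^2)}_i\le2A_N(Y)^2,\qquad Nw_N\,\mathbb EY''\le A_N(Y).\tag{2.4}
$$

### 2.2. Sufficient sample sizes

**Lemma 2.2.** *Let $U$ be uniform on $[0,1]$, and let $Z\in\mathbb R^n$ be integrable, with any dependence on $U$. Take $N$ independent copies $(U_i,Z_i)$, and let $\mathrm{rk}(i)$ be the rank of $U_i$. There is an absolute constant $c_0$ such that*
$$
\mathbb E\Big\|\sum_iw_{\mathrm{rk}(i)}Z_i-\mathbb E[\varphi(U)Z]\Big\|\le c_0\,\Gamma_N(\|Z\|).
$$

*Proof.* Let $Y=\|Z\|$, and let $\bar\varphi$ equal $Nw_i$ on $((i-1)/N,i/N]$. The left-hand side is at most $E_1+E_2$, where
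$$
E_1=\mathbb E\Big\|\frac1N\sum_i\bar\varphi(U_i)Z_i-\mathbb E[\bar\varphi(U)Z]\Big\|,
$$
$$
E_2=\mathbb E\Big[\big(|Nw_{\mathrm{rk}(1)}-\bar\varphi(U_1)|+|\bar\varphi(U_1)-\varphi(U_1)|\big)\|Z_1\|\Big].
$$
Split $Z$ radially into parts of norms $Y'$ and $Y''$. Bound the first part by its variance and the second by its mean. Hardy–Littlewood and (2.4) give
$$
E_1\le\big(\mathbb E[\bar\varphi(U)^2Y'^2]/N\big)^{1/2}+2Nw_N\mathbb EY''\le(\sqrt2+2)A_N(Y).
$$

To bound $E_2$, condition on $U_1=u\in I_j$. Then $\hat u=(\mathrm{rk}(1)-1)/(N-1)$ is an average of $N-1$ independent Bernoulli$(u)$ variables. Choose $k\in\{1,\dots,m\}$ with $\hat u\in[u_{k-1},u_k]$.

The point $\hat u$ lies in the closed interval of length $1/N$ that defines $w_{\mathrm{rk}(1)}$. By (2.2), $Nw_{\mathrm{rk}(1)}$ therefore lies in $[\varphi(u_{k-2}),\varphi(u_{k+1})]$. Likewise, $\bar\varphi(u)$ and $\varphi(u)$ lie in $[\varphi(u_{j-2}),\varphi(u_{j+1})]$. So each of the two differences in $E_2$ is at most
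$$
\sum_{|l|\le|k-j|+1}d_{j+l}.
$$

The relative entropy between Bernoulli laws with means $\sin^2\vartheta'$ and $\sin^2\vartheta$ is at least $-2\log\cos(\vartheta-\vartheta')\ge(\vartheta-\vartheta')^2$, by Jensen's inequality. If $|k-j|+1\ge|l|$, the angles of $\hat u$ and $u$ differ by at least $(|l|-2)_+\pi/2m$. Since $(N-1)\pi^2/(4m^2)\ge1$, Chernoff's inequality bounds the probability of this event by $\kappa_l=2e^{-(|l|-2)_+^2}$. Hence
$$
E_2\le2\sum_{l\in\mathbb Z}\kappa_l\,\mathbb E[D_l(U)Y],\qquad D_l=\sum_{j=1}^md_{j+l}\mathbf 1_{I_j}.\tag{2.5}
$$
By (2.2), $|\{D_l>\lambda\}|\le(1+2|l|)\,|\{D>\lambda\}|$. Thus (2.1) gives $\mathbb E[D_l(U)Y]\le[D_l,Y]\le(1+2|l|)[D,Y]$. Summing over $l$ finishes the proof. ∎

**Theorem 2.3 (Upper bound).**

1. *For every $x\in C$ and $\alpha>0$, without any convexity of the losses,*
$$\mathbb E\|R_S(x)-R(x)\|\le c_0\Gamma_N(Y_x).$$
2. *If the problem is strongly convex, the minimizer $x_S$ of $F_S$ over $C$ satisfies*
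$$\mathbb E\|x_S-x^*\|\le c_0\Gamma_N(Y_{x^*})/\mu .$$

*Proof.* We begin with part 2. Suppose first that $f(x^*;\xi)$ has a continuous distribution function $\Psi$. Put $U=\Psi(f(x^*;\xi))$, $v=x_S-x^*$, and
$$
g=\mathbb E[\varphi(U)\nabla f(x^*;\xi)],\qquad g_S=\sum_iw_{\mathrm{rk}(i)}\nabla f(x^*;\xi_i).
$$
By Lemma 2.1 and $L$-smoothness, the derivative of $F$ at $x^*$ along $v$ is $\langle g,v\rangle$. Optimality of $x^*$ gives $\langle g,v\rangle\ge0$.

The rearrangement inequality gives $F_S(y)\ge\sum_iw_{\mathrm{rk}(i)}f(y;\xi_i)$, with equality at $y=x^*$. Using strong convexity and the optimality of $x_S$, we get
$$
F_S(x_S)\ge F_S(x^*)+\langle g_S,v\rangle+\tfrac\mu2\|v\|^2,\qquad F_S(x^*)\ge F_S(x_S)+\tfrac\mu2\|v\|^2.\tag{2.6}
$$
Adding these inequalities yields $\mu\|v\|\le\|g_S-g\|$. The weights in $g$ and in $g_S$ both have total mass one. We may therefore subtract $a(x^*)$ from every gradient and apply Lemma 2.2.

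In general, add $\eta W$ to the loss, where $W$ is uniform on $[0,1]$ and independent of $\xi$. The new loss has a continuous law at every point. Both $F$ and $F_S$ increase by amounts in $[0,\eta]$, so their minimizers move by at most $\sqrt{\eta/\mu}$. With the same centre, the noise at the new minimizer is at most $Y_{x^*}+L\sqrt{\eta/\mu}$. Letting $\eta\to0$ proves part 2.

Part 1 is part 2 applied to the losses
$$
y\mapsto f(x;\xi)+\langle\nabla f(x;\xi),y-x\rangle+\|y-x\|^2/(2\alpha).
$$
These have $\mu=L=1/\alpha$. With centre $a(x)+(y-x)/\alpha$, their noise is $Y_x$ at every $y$. ∎

### 2.3. Necessary sample sizes

Write $\ell(u)=\log(u/(1-u))$. Let $J_N\ge1$ be the least number of intervals of length one that cover $\ell(\operatorname{supp}d\varphi\cap[1/N,1-1/N])$. Always $J_N\le1+2\log N$. For a mixture of $k$ CVaRs, $J_N\le k$.

We also consider the smoothed measure $\mathrm{CVaR}^\varepsilon_\beta$ of [8], which is the one used in [2]. It replaces $(y)_+$ by $\varepsilon\log(1+e^{y/\varepsilon})$ in the formula
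$$
\mathrm{CVaR}_\beta(X)=\inf_t\{t+\mathbb E(X-t)_+/(1-\beta)\}.
$$
It is convex and differs from $\mathrm{CVaR}_\beta$ by at most $\varepsilon\log2/(1-\beta)$.

**Theorem 2.4 (Lower bound).** *Let $Y\ge0$ be integrable, let $\alpha,\mu>0$, and suppose that*
$$
\varphi(1-1/N)\ge\varphi(1)/2 .\tag{2.7}
$$
*Take $C=\mathbb R$, $\xi=(X,Z)$ and $f(x;\xi)=\frac\mu2x^2+Zx+X$. There are two laws of $\xi$, both with $|Z|\preceq Y$, with the following property. For every possibly randomized estimator $\hat x$ based on $N$ samples, under one of the two laws,*
$$
\mathbb P\Big(|\hat x-x^*|\ge\frac{c\,\Gamma_N(Y)}{\mu\sqrt{J_N}}\Big)\ge\frac14 ,
$$
*where $c>0$ is absolute. The same holds, without the factor $1/\mu$, for estimators of $R(0)$.*

*If $\mathcal R=\mathrm{CVaR}_\beta$, both statements remain true when $x^*$ and $R(0)$ are defined with $\mathrm{CVaR}_\beta^\varepsilon$, for any $\varepsilon>0$.*

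A sample reveals its entire loss function here. The theorem therefore applies to any algorithm that draws at most $N$ samples, however often it evaluates them.

*Proof.* **Step 1: reduction.** Consider laws $P$ of $(U,Z)$ under which $U\in[0,1]$ has a continuous distribution function $\Psi_P$ and $|Z|\preceq Y$. Put $g(P)=\mathbb E_P[\varphi(\Psi_P(U))Z]$. Call two such laws *close* if $\chi^2(P'\|P)\le1/(2N)$.

By Pinsker's inequality, the $N$-fold products of close laws have total variation distance at most $1/2$. Hence, under one of them, any estimator of a real parameter errs by at least half the parameter difference with probability at least $1/4$.

Set $X=\Lambda U$, and let $\mathcal R'$ be $\mathcal R$ or its smoothed version. As $\Lambda\to\infty$, the convex functions $H_\Lambda(s)=\mathcal R'[\Lambda(U+sZ)]/\Lambda$ converge uniformly to $H(s)=\mathcal R[U+sZ]$. The function $H$ is Lipschitz, and a convex function at bounded distance from $H$ has the same Lipschitz bound. The optimality condition
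$$
-\mu x^*\in\partial H_\Lambda(x^*/\Lambda)
$$
therefore shows that $x^*/\Lambda\to0$.

If finite convex functions converge pointwise, their subgradients at convergent points approach the subdifferential of the limit [16, Theorem 24.5]. By Lemma 2.1, $-\mu x^*\to g(P)$. The same argument with $1/\alpha$ in place of $\mu$ gives $R(0)\to g(P)$.

Taking $\Lambda$ large, it thus suffices to find close laws with
$$
|g(P')-g(P)|\gtrsim\Gamma_N(Y)/\sqrt{J_N}.
$$
We may assume that $Y$ is not almost surely zero.

**Step 2: the Monte Carlo term.** Let $\eta_i=w_i\overline Y_i/A_N(Y)$, so that $\sum_i\eta_i^2=1$. Take $U$ uniform and $Z=\pm\mathrm{VaR}_U(Y)$. Under $P$ the sign is fair. Under $P'$ it has conditional mean $\eta_i/2$ when $U\in((i-1)/N,i/N]$. Then $\chi^2(P'\|P)\le1/(4N)$. Chebyshev's integral inequality on each interval gives
$$
g(P')-g(P)\ge\tfrac12\sum_i\eta_iw_i\overline Y_i=\tfrac12A_N(Y).\tag{2.8}
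$$

**Step 3: the rank term.** Call $j$ *interior* if $122\le j\le m-120$. Let $\mathcal J$ be a nonempty set of interior indices. Suppose that each $\ell(I_j)$, $j\in\mathcal J$, meets one of $J$ given intervals of length one. Put $D^{\mathcal J}=\sum_{j\in\mathcal J}d_j\mathbf 1_{I_j}$. We construct close laws with
$$
|g(P')-g(P)|\gtrsim[D^{\mathcal J},Y]/\sqrt J .\tag{2.9}
$$

For interior $j$ and $u=\sin^2\vartheta\in[u_{j-2},u_j]$, we have $\sqrt{u(1-u)}=\frac12\sin2\vartheta\ge120/m$. Since $d\ell/d\vartheta=2/\sqrt{u(1-u)}$, the interval $\ell([u_{j-2},u_j])$ has length less than $1/2$. Moreover,
$$
u_j-u\le\frac{2\pi}m\sqrt{u(1-u)}+\frac{\pi^2}{m^2}\le\frac7m\sqrt{u(1-u)}.\tag{2.10}
$$
We can thus choose at most $J$ points $v$ in $\bigcup_{j\in\mathcal J}I_{j-1}$ so that each $u$ in this union satisfies $|\ell(u)-\ell(v)|\le2$ for one of them. For each chosen point, define the tent function
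$$
\zeta_v(u)=\frac{30}m\,\frac{\min\{u(1-v),\,v(1-u)\}}{\sqrt{v(1-v)}}=\frac{30}m\sqrt{u(1-u)}\;e^{-|\ell(u)-\ell(v)|/2}.
$$
It satisfies $|\zeta_v'|\le1/4$ and $\int_0^1\zeta_v'^2=900/m^2$.

Let $\zeta=\max_v\zeta_v$. Then $\zeta\ge0$, $\zeta(0)=\zeta(1)=0$, $|\zeta'|\le1/4$ and $\int\zeta'^2\le3600J/N$. Since $30/e>7$, (2.10) gives
$$
\varphi(u+\zeta(u))-\varphi(u)\ge D'(u):=\sum_{j\in\mathcal J}d_j\mathbf 1_{I_{j-1}}(u).
$$

Choose a function $z$ on $[0,1]$ that has the law of $Y$ and is comonotone with $D'$. For $s\in[0,1]$, let $P_s$ be the equal mixture of two laws:

- $U$ is uniform and $Z=z(U)$;
- $U$ has density $1+2s\zeta'$ and $Z=0$.

Then $|Z|\preceq Y$ and $\Psi_{P_s}(u)=u+s\zeta(u)$. Since $|I_{j-1}|\ge|I_j|/3$, (2.1) gives
$$
g(P_1)-g(P_0)=\frac12\int_0^1z(u)\big(\varphi(u+\zeta(u))-\varphi(u)\big)\,du\ge\frac12[D',Y]\ge\frac16[D^{\mathcal J},Y].
$$
Let $q=\lceil170\sqrt J\rceil$. The densities $1+2s\zeta'$ are at least $1/2$, so
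$$
\chi^2(P_{(i+1)/q}\|P_{i/q})\le\frac4{q^2}\int\zeta'^2\le\frac1{2N}.
$$
One of these $q$ consecutive pairs satisfies (2.9).

**Step 4: conclusion.** Let $\mathcal J$ consist of all interior indices with $d_j>0$. If this set is nonempty, Step 3 applies with $J=J_N$. The non-interior cells have total length $\lesssim1/N$. By subadditivity of $T_t$, (2.1) and (2.7),
$$
[D,Y]-[D^{\mathcal J},Y]\lesssim\varphi(1)\,T_{1/N}(Y)\le2w_N\overline Y_N\le2A_N(Y).
$$
Thus $\Gamma_N(Y)\lesssim A_N(Y)+[D^{\mathcal J},Y]$. One of (2.8) and (2.9) supplies the laws required in Step 1. ∎

**Remark 2.5 (Comparison to [7]).** The hard problems depend on $N$, so Theorem 2.4 is consistent with central limit theorems for a fixed regular problem. Our proof also recovers the rate of those theorems. In Lemma 2.2, suppose that $\mathbb E[\|Z\|\mid U]\le s$ and $\mathbb E\|Z\|^2\le s^2$. Then (2.5) bounds the error by a multiple of $s\varphi(1)/\sqrt N$. With finite variance, slower rates require large gradients to concentrate at ranks where $\varphi$ changes quickly.

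### 2.4. Convergence

Consider the iteration $x_{k+1}=Q_{S_k}(x_k)$ with $x_0\in C$. Each $S_k$ is a fresh sample set whose size is determined by the past, and $\mathbb E_k$ denotes expectation given that past. The analogue of the norm condition in [2] is the following.

**Condition 1.** For a fixed $\theta>0$,
$$
c_0\,\Gamma_{|S_k|}(Y_{x_k})\le\theta\,\|R(x_k)\| .
$$

Since $\Gamma_N\to0$, this condition can be met whenever $R(x_k)\ne0$.

**Theorem 2.6 (Strongly convex losses).** *Let the problem be strongly convex, let $\alpha\le1/(2L)$, and let $\theta^2\le\alpha\mu/4$. If every $S_k$ satisfies Condition 1, then*
$$
\mathbb E\|x_k-x^*\|\le(1-\alpha\mu/2)^{k/2}\,\|x_0-x^*\| .
$$

*Proof.* Monotonicity and translation equivariance of $\mathcal R$ give
$$
M_x(y)+\tfrac\mu2\|y-x\|^2\le F(y)\le M_x(y)+\tfrac L2\|y-x\|^2 .
$$
Write $Q=Q(x)$. Strong convexity of the subproblem gives
$$
2\alpha M_x(Q)+\|Q-x\|^2+\|Q-x^*\|^2\le2\alpha M_x(x^*)+\|x-x^*\|^2 .
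$$
Combining these inequalities with $F(x^*)\le F(Q)$, we obtain
$$
\|Q-x^*\|^2+\tfrac12\|Q-x\|^2\le(1-\alpha\mu)\|x-x^*\|^2.\tag{2.11}
$$
The Cauchy–Schwarz inequality and $(1+\alpha\mu/2)(1-\alpha\mu)\le1-\alpha\mu/2$ now yield
$$
\|Q-x^*\|+\tfrac12\sqrt{\alpha\mu}\,\|Q-x\|\le(1-\alpha\mu/2)^{1/2}\|x-x^*\|.\tag{2.12}
$$
By Theorem 2.3 and Condition 1, $\mathbb E_k\|x_{k+1}-Q(x_k)\|\le\theta\|Q(x_k)-x_k\|$. The triangle inequality and (2.12) prove the claim. ∎

Neither the step size nor the contraction factor depends on the risk measure.

## 3. A practical algorithm

The norm test is usable because the sample variance is unbiased. We show that $\Gamma_N$ has an estimator that is unbiased up to absolute constants. In this section, $a(x)=\mathbb E\nabla f(x;\xi)$.

For $z=(z_1,\dots,z_N)\in(\mathbb R^n)^N$, let $y_1\le\dots\le y_N$ be the sorted norms $\|z_i\|$, and put
$$
\gamma(z)=\Big(\sum_iw_i^2y_i^2\Big)^{1/2}+\sum_i\delta_iy_i,\qquad \delta_i=\int_{(i-1)/N}^{i/N}\mathrm{VaR}_u(D)\,du .
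$$
This is $\Gamma_N$ evaluated at the empirical law of the norms. Each of its two terms is a maximum of seminorms over permutations. Hence $\gamma$ is a permutation-invariant norm, and it is monotone in each $\|z_i\|$. Let $\bar g$ be the sample mean of the gradients, and define
$$
\widehat\Gamma_S(x)=\gamma\big(\nabla f(x;\xi_1)-\bar g,\ \dots,\ \nabla f(x;\xi_N)-\bar g\big).
$$

**Theorem 3.1 (A posteriori estimate).** *For every spectrum and every integrable gradient distribution,*
$$
\tfrac1{12}\Gamma_N(Y_x)\le\mathbb E\,\widehat\Gamma_S(x)\le5\,\Gamma_N(Y_x).
$$

*Proof.* Let $\widehat Y$ have the empirical law of $N$ independent copies $Y_i$ of an integrable $Y\ge0$. We first show that
$$
\tfrac12T_t(Y)\le\mathbb E\,T_t(\widehat Y)\le T_t(Y)\qquad(1/N\le t\le1).\tag{3.1}
$$
The upper bound follows from $T_t(Y)=\min_s\{ts+\mathbb E(Y-s)_+\}$.

For the lower bound, write $Y_i=\mathrm{VaR}_{V_i}(Y)$ with $V_i$ independent and uniform. Put $k=Nt\ge1$, and let $n_i$ count the indices $j\ne i$ with $V_j>1-t$. The numbers
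$$
\lambda_i=\mathbf 1_{\{V_i>1-t\}}\,\frac k{k+n_i}
$$
lie in $[0,1]$ and sum to at most $k$. Hence $T_t(\widehat Y)\ge N^{-1}\sum_i\lambda_iY_i$. The count $n_i$ is independent of $V_i$ and has mean at most $k$. Jensen's inequality gives $\mathbb E[\lambda_iY_i]\ge T_t(Y)/2$, which proves (3.1).

Each nonempty set $\{D>\lambda\}$ has length at least $1/N$. Therefore
$$
\tfrac12[D,Y]\le\mathbb E\,[D,\widehat Y]\le[D,Y].
$$
With $\eta_i$ as in (2.8), we have $A_N(Y)=\sum_i\eta_iw_i\overline Y_i$. The coefficients $\eta_iw_i$ are nondecreasing, so this is a nonnegative combination of the $T_{i/N}(Y)$. By Cauchy–Schwarz, the same combination for $\widehat Y$ is at most $A_N(\widehat Y)$. Thus $\mathbb EA_N(\widehat Y)\ge A_N(Y)/2$.

Conversely, apply the upper bound in (3.1) to $Y'^2$. With (2.4), this gives
$$
\mathbb EA_N(\widehat Y)\le\Big(\sum_iw_i^2\,\overline{(Y'^2)}_i\Big)^{1/2}+Nw_N\mathbb EY''\le(1+\sqrt2)A_N(Y).
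$$
For the centred gradients $Z_i=\nabla f(x;\xi_i)-a(x)$, we conclude that
$$
\tfrac12\Gamma_N(Y_x)\le\mathbb E\gamma(Z)\le(1+\sqrt2)\Gamma_N(Y_x).\tag{3.2}
$$

It remains to change the centre. The tuple $(\bar Z,\dots,\bar Z)$ is an average of permutations of $Z$. Hence $\widehat\Gamma_S\le2\gamma(Z)$, which proves the upper bound of the theorem.

Now let $k=\lfloor N/2\rfloor$, and let $Z^{\to}$ be the cyclic shift of $Z$ by $k$ places. Then $\gamma(Z-Z^\to)\le2\widehat\Gamma_S$. Discard all but the first $k$ entries, and apply Jensen's inequality conditionally on $Z_1,\dots,Z_k$. This gives
$$
\mathbb E\gamma(Z_1,\dots,Z_k,0,\dots,0)\le2\,\mathbb E\widehat\Gamma_S .
$$
Since $N\le3k$, we obtain $\mathbb E\gamma(Z)\le6\,\mathbb E\widehat\Gamma_S$. The lower bound follows from (3.2). ∎

**Test 1 (Approximation of Condition 1).** For a fixed $\theta>0$,
$$
\widehat\Gamma_{S_k}(x_k)\le\theta\,\|R_{S_k}(x_k)\| .
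$$

**Algorithm 1.** Choose $x_0\in C$, $\alpha>0$, $\theta>0$ and $|S_0|\ge2$. For $k=0,1,\dots$:

1. Draw a fresh sample set $S_k$ and compute $x_{k+1}=Q_{S_k}(x_k)$.
2. If Test 1 holds, set $|S_{k+1}|=|S_k|$. Otherwise, set $|S_{k+1}|=2|S_k|$.

Computing $Q_{S_k}$ means solving a convex program in the stored values and gradients. This costs more than a projection, but requires no further evaluations of $f$.

**Theorem 3.2.** *Let the problem be strongly convex. Suppose that $Y_x\preceq Y$ for all $x\in C$, where $Y$ is integrable and need not be known. If $\alpha\le1/(2L)$ and $\theta\le\sqrt{\alpha\mu}/(48c_0)$, then Algorithm 1 satisfies $\mathbb E\|x_k-x^*\|\to0$.*

*Proof.* Let $B_k$ be the event that the test fails at step $k$. Write $\widehat\Gamma_k=\widehat\Gamma_{S_k}(x_k)$ and $\epsilon_k=\mathbb E_k\|R_{S_k}(x_k)-R(x_k)\|$. Theorems 2.3 and 3.1 give
$$
\epsilon_k\le12c_0\,\mathbb E_k\widehat\Gamma_k\le12c_0\theta\big(\|R(x_k)\|+\epsilon_k\big)+12c_0\,\mathbb E_k[\widehat\Gamma_k\mathbf 1_{B_k}].
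$$
Since $12c_0\theta\le\sqrt{\alpha\mu}/4\le1/2$, it follows that
$$
\epsilon_k\le\tfrac12\sqrt{\alpha\mu}\,\|R(x_k)\|+24c_0\,\mathbb E_k[\widehat\Gamma_k\mathbf 1_{B_k}].
$$
By (2.12), it suffices to prove that $\mathbb E[\widehat\Gamma_k\mathbf 1_{B_k}]\to0$.

Fix $N_0$. The event $|S_k|>N_0$ contributes at most $5\sup_{N>N_0}\Gamma_N(Y)$, which is small for large $N_0$. At most $\log_2N_0$ failures occur while $|S_k|\le N_0$, so $\mathbb P(B_k,\ |S_k|\le N_0)\to0$.

Finally, $\widehat\Gamma_k\le2\gamma(Z)\le4\varphi(1)\,|S_k|^{-1}\sum_i\|Z_i\|$, and $\|Z_i\|\preceq Y$ conditionally on the past. The $\widehat\Gamma_k$ are therefore uniformly integrable, so the remaining contribution tends to zero. ∎

## 4. Risk-averse problems

### 4.1. Conditional value-at-risk

By the *minimax error* over a class of problems, we mean the smallest worst-case expected error of an estimator based on $N$ samples. The dimension and the set $C$ range freely.

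**Corollary 4.1.** *Let $\mathcal R=\mathrm{CVaR}_\beta$, $p=1-\beta\le1/2$, $N\ge1/p$ and $h=\sqrt{p/N}$. Let $Y\ge0$ be integrable. Over problems with $Y_x\preceq Y$ for some centre, the minimax error for $R(x)$ is*
$$
\asymp\ \Gamma_N(Y)\ \asymp\ \frac{T_h(Y)}p=\frac{\mathrm{CVaR}_{1-h}(Y)}{\sqrt{pN}} .
$$
*Over problems whose mean-centred noise has $L^r$ norm at most $\sigma$, where $1<r\le\infty$, it is $\asymp\sigma h^{1-1/r}/p$.*

*For strongly convex problems satisfying the same noise bounds at every point, the minimax errors for $x^*$ are these quantities divided by $\mu$.*

*Proof.* Here $J_N=1$ and (2.7) holds. Theorems 2.3 and 2.4 identify the minimax error with $\Gamma_N(Y)$, or with $\Gamma_N(Y)/\mu$, up to constants.

We have $D=\mathbf 1_{I_j}/p$ for the cell $I_j$ containing $\beta$. By (2.2), $|I_j|\asymp(\sqrt{\beta p}+1/m)/m\asymp h$. Thus $[D,Y]\asymp T_h(Y)/p$.

Only the top $\lceil pN\rceil\le2pN$ weights are nonzero, and each is at most $1/(pN)$. By (2.1),
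$$
\overline Y_{N+1-k}\le(N/k)\,T_{k/N}(Y)\le\max\{N/k,\,1/h\}\,T_h(Y).
$$
Therefore
$$
A_N(Y)^2\le\frac{T_h(Y)^2}{p^2}\sum_{k\le2pN}\Big(\frac1{k^2}+\frac1{pN}\Big)\le\frac{4\,T_h(Y)^2}{p^2}.
$$

For the moment classes, Hölder's inequality gives $T_h(Y)\le h^{1-1/r}\|Y\|_{L^r}$. Equality holds for multiples of the indicator of an event of probability $h$. Centring the noise in Theorem 2.4 at its mean at most doubles its $L^r$ norm. ∎

**Example 4.2.** For unsmoothed CVaR, the slow rate already occurs with three scenarios and a loss offset independent of $N$. With $p$ and $N$ as above, put $b=\frac13\sqrt{p/N}$ and $\Lambda=2\sigma^2/(\mu p)$. Let $f(x;\xi)-\frac\mu2x^2$ take the values
$$
\Lambda,\qquad \sigma x/\sqrt b,\qquad-\Lambda
$$
with probabilities $(p,\,b,\,1-p-b)$ under $P$, and $(p-b,\,b,\,1-p)$ under $P'$.

The gradient has the same law in both cases, with variance at most $\sigma^2$. Also $\chi^2(P'\|P)\le3b^2/p=1/(3N)$. Near the origin, the middle scenario belongs to the tail only under $P'$. The minimizers are therefore $0$ and $-\sigma\sqrt b/(\mu p)$. Under one of the two laws, any estimator satisfies
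$$
F(\hat x)-F(x^*)\ge\frac{\sigma^2}{24\,\mu\,p^{3/2}\sqrt N}
$$
with probability at least $1/4$. On bounded domains, stochastic approximation attains the order $N^{-1/2}$ without any strong convexity [14].

**Remark 4.3 (Total cost).** Consider a strongly convex CVaR problem with $p\le1/2$ and gradient variance at most $\sigma^2$ on $C$. Take $\alpha=1/(2L)$, $\tau_0\ge\|x_0-x^*\|$ and $\tau_k=(1-\alpha\mu/4)^k\tau_0$. By Corollary 4.1, a sample size of order $p^{-1}+\sigma^4/(p^3\mu^4\tau_k^4)$ ensures $c_0\Gamma_{|S_k|}(Y_{x_k})\le\mu\tau_k/4$.

Induction with (2.11) then gives $\mathbb E\|x_k-x^*\|\le\tau_k$. Reaching accuracy $\tau\le\tau_0/2$ takes
$$
O\Big(\frac L\mu\Big(\frac{\sigma^4}{p^3\mu^4\tau^4}+\frac1p\log\frac{\tau_0}\tau\Big)\Big)
$$
gradient evaluations. The leading term is within a factor $O(L/\mu)$ of the number of samples that any method needs.

### 4.2. Smoothing

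Say that $\mathcal R$ *obeys the variance rule* if there are a constant $K$ and estimators $\hat R$ such that $\mathbb E\|\hat R-R(x)\|\le K\sigma/\sqrt N$ for all $N$ and all problems with gradient variance at most $\sigma^2$.

By Theorem 2.4 and Corollary 4.1, $\mathrm{CVaR}_\beta^\varepsilon$ with $\beta\ge1/2$ does not obey this rule for any $\varepsilon\ge0$. The relevant smoothness is that of the spectrum.

**Theorem 4.4.** *If $\varphi\in H^1(0,1)$, then $\mathcal R$ obeys the variance rule, with $\hat R=R_S(x)$ and $K=c_0(\varphi(1)+\pi\|\varphi'\|_{L^2})$. Conversely, the variance rule implies $\varphi\in H^1_{\mathrm{loc}}(0,1)$. In particular, if $\varphi$ is Lipschitz near $0$ and $1$, the rule holds if and only if $\varphi\in H^1(0,1)$.*

*Proof.* If $\|Y\|_{L^2}\le\sigma$, then
$$
\Gamma_N(Y)\le\sigma\big(\varphi(1)/\sqrt N+\|D\|_{L^2}\big).\tag{4.1}
$$
For $\varphi\in H^1$, we have $d_j^2\le|I_j|\int_{I_j}\varphi'^2$ and $|I_j|\le\pi/\sqrt N$. Hence $\|D\|_{L^2}\le\pi\|\varphi'\|_{L^2}/\sqrt N$, and Theorem 2.3 gives the first claim.

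For the converse, fix $[s,t]\subset(0,1)$, and let $\mathcal J$ index the cells that meet it. For large $N$, these cells are interior, their lengths are comparable to $N^{-1/2}$, and the number $J$ in (2.9) is bounded. Here the constants depend on $s$ and $t$.

Apply Steps 1 and 3 of Theorem 2.4 with $Y$ distributed as $D^{\mathcal J}$, so that $[D^{\mathcal J},Y]=\|D^{\mathcal J}\|_{L^2}^2$. The variance rule forces $\|D^{\mathcal J}\|_{L^2}=O(N^{-1/2})$. Consequently,
$$
\sum_{j\in\mathcal J}d_j^2/|I_j|=O(1).
$$
The piecewise linear interpolants of $\varphi$ at the points $u_j$ are thus bounded in $H^1(s,t)$. They converge to $\varphi$ almost everywhere, so $\varphi\in H^1(s,t)$. ∎

For instance, averaging $\mathrm{CVaR}_b$ over a compact interval of levels $b$ inside $(0,1)$ gives a Lipschitz spectrum. This form of smoothing preserves coherence and restores the variance rule.

## 5. Non-spectral risk measures

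Now let $\mathcal R$ be any law-invariant coherent risk measure that is finite on $L^1$ of an atomless space. By Kusuoka's representation [9, 17],
$$
\mathcal R=\max_{\varphi\in\mathcal M}\mathcal R_\varphi .
$$
Here $\mathcal R_\varphi$ is the spectral measure with spectrum $\varphi$, and $\mathcal M$ is a convex, $L^1$-closed set of spectra with a common bound $K$. Write $\Gamma_N^\varphi$ for the functional (2.3). As before, $F_S$ evaluates $\mathcal R$ at the empirical law.

**Theorem 5.1.** *Let the problem be strongly convex. Let $\Psi$ be the distribution function of $f(x^*;\xi)$, and suppose that $\Sigma=\int_{\mathbb R}\sqrt{\Psi(1-\Psi)}$ is finite. Then*
$$
\mathbb E\|x_S-x^*\|\le\frac{c_0}\mu\sup_{\varphi\in\mathcal M}\Gamma^\varphi_N(Y_{x^*})+\Big(\frac{K\Sigma}{\mu\sqrt N}\Big)^{1/2}.
$$
*If the gradient at $x^*$ has finite variance, the right-hand side is $O(N^{-1/4})$.*

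*Proof.* The set $\mathcal M$ is compact in $L^1$ by Helly's selection theorem. On it, $\varphi\mapsto\mathcal R_\varphi[X]$ is affine and continuous. The convex–concave minimax theorem with one compact factor [18] provides $\varphi^*\in\mathcal M$ such that $x^*$ minimizes $\mathcal R_{\varphi^*}[f(\cdot;\xi)]$ over $C$, with value $F(x^*)$.

Suppose first that $\Psi$ is continuous. Define $g$, $g_S$ and $v$ as in Theorem 2.3, using $\varphi^*$. The argument of (2.6) gives
$$
\mu\|v\|^2\le\|g_S-g\|\,\|v\|+\Delta,\qquad \Delta=\max_{\varphi\in\mathcal M}\int_0^1(\varphi-\varphi^*)\,\hat q ,
$$
where $\hat q$ is the empirical quantile function of $f(x^*;\xi)$.

The true quantile function $q$ satisfies $\int(\varphi-\varphi^*)q\le0$ for every $\varphi\in\mathcal M$. Hence $\Delta\le K\|\hat q-q\|_{L^1}$, and
$$
\mathbb E\|v\|\le\frac{c_0}\mu\sup_{\varphi\in\mathcal M}\Gamma_N^\varphi(Y_{x^*})+\Big(\frac K\mu\,\mathbb E\|\hat q-q\|_{L^1}\Big)^{1/2}.
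$$
The perturbation used in Theorem 2.3 removes the continuity assumption from this inequality. Indeed, $\mathbb E\|\hat q-q\|_{L^1}$ is $2$-Lipschitz as a function of the loss in $L^1$. Finally, with $\widehat\Psi$ the empirical distribution function,
$$
\mathbb E\|\hat q-q\|_{L^1}=\int_{\mathbb R}\mathbb E|\widehat\Psi-\Psi|\le\Sigma/\sqrt N .
$$
The last claim follows from (4.1) and $\|D\|_{L^2}^2\le K^2\pi/(2m)$. ∎

**Example 5.2.** The additional term cannot be dropped. Take the mean–semideviation $\mathcal R[X]=\mathbb EX+\mathbb E(X-\mathbb EX)_+$. Let $\eta=1/(10\sqrt N)$ and $z=\sqrt{\mu\eta\Lambda}$. Let $f(x;\xi)-\frac\mu2x^2$ take the values $\Lambda$, $zx$ and $-\Lambda$ with probabilities $(\frac14\pm\eta,\ \frac12,\ \frac14\mp\eta)$. These two laws have $\chi^2$ divergence at most $1/(2N)$.

For $|zx|<4\eta\Lambda$, the middle value is below the mean under the first law and above it under the second. The minimizers are therefore
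$$
-\frac{(3/4-\eta)z}{2\mu}\qquad\text{and}\qquad-\frac{(5/4+\eta)z}{2\mu},
$$
and both lie in that range. They differ by at least $z/(4\mu)\asymp(\Lambda/(\mu\sqrt N))^{1/2}$, while $\Sigma\le\Lambda$.

If $z$ is fixed and $\Lambda$ grows with $N$, the difference does not tend to zero. For this risk measure, no sample size based only on a bound for the gradient noise can guarantee a small error.

## 6. Conclusion

For CVaR with $\beta\ge1/2$, the worst-case sample size is governed by a tail average of the gradient noise, taken at a level that depends on the sample size. We identified this law up to absolute constants for every noise distribution. We extended it to bounded spectra, with a gap of at most $O(\sqrt{\log N})$ under (2.7), and showed that it can be estimated from the sample.

Three questions remain open here: whether the factor $\sqrt{J_N}$ can be removed by refining $\Gamma_N$, whether matching upper bounds hold for the objective gap, and at what rate Algorithm 1 converges.

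## References

1. D. Bartl and L. Tangpi, *Non-asymptotic convergence rates for the plug-in estimation of risk measures*, arXiv:2003.10479.
2. F. Beiser, B. Keith, S. Urbainczyk and B. Wohlmuth, *Adaptive sampling strategies for risk-averse stochastic optimization with constraints*, arXiv:2012.03844.
3. R. H. Byrd, G. M. Chin, J. Nocedal and Y. Wu, *Sample size selection in optimization methods for machine learning*, Math. Program. 134 (2012).
4. Z. Ditzian and V. Totik, *Moduli of Smoothness*, Springer, 1987.
5. S. Ganesh and F. Nobile, *Gradient-based optimisation of the conditional-value-at-risk using the multi-level Monte Carlo method*, J. Comput. Phys. 495 (2023).
6. M. J. Holland and E. M. Haress, *Spectral risk-based learning using unbounded losses*, AISTATS, 2022.
7. L. J. Hong and G. Liu, *Simulating sensitivities of conditional value at risk*, Management Sci. 55 (2009).
8. D. P. Kouri and T. M. Surowiec, *Risk-averse PDE-constrained optimization using the conditional value-at-risk*, SIAM J. Optim. 26 (2016).
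9. S. Kusuoka, *On law invariant coherent risk measures*, Adv. Math. Econ. 3 (2001).
10. T. Le, *Convergence of empirical subgradients for optimal transport-based objectives*, arXiv:2605.28134.
11. D. Levy, Y. Carmon, J. C. Duchi and A. Sidford, *Large-scale methods for distributionally robust optimization*, arXiv:2010.05893.
12. R. Mehta, V. Roulet, K. Pillutla, L. Liu and Z. Harchaoui, *Stochastic optimization for spectral risk measures*, arXiv:2212.05149.
13. S. Y. Meng and R. M. Gower, *A model-based method for minimizing CVaR and beyond*, arXiv:2305.17498.
14. A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro, *Robust stochastic approximation approach to stochastic programming*, SIAM J. Optim. 19 (2009).
15. Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.
16. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.
17. A. Shapiro, *On Kusuoka representation of law invariant risk measures*, Math. Oper. Res. 38 (2013).
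18. M. Sion, *On general minimax theorems*, Pacific J. Math. 8 (1958).
19. A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.
20. Y. Xie, R. Bollapragada, R. Byrd and J. Nocedal, *Constrained and composite optimization via adaptive sampling methods*, arXiv:2012.15411.
21. Z. Zhang and G. Lan, *Optimal algorithms for convex nested stochastic composite optimization*, arXiv:2011.10076.
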